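# Entropy and relaxation time of the Markov matrices of typical conservative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A volume preserving map and a partition of its phase space into $d$ cells define the Markov matrix $M(t)$ of transitions between cells in time $t$. We take any $C^2$ volume preserving diffeomorphism of a closed manifold of dimension at least two and perturb it once, at random. The perturbation comes from an explicit ensemble and is arbitrarily small in $C^q$, for any given finite $q$. For cells of comparable volume and bounded shape, two laws hold almost surely. First, for $t=O(\log d)$ the entropy of $M(t)$ is $\int\min\{th,\log d\}\,d\mu+o(\log d)$, where $h$ is the sum of the positive Lyapunov exponents. Second, along any fixed sequence of partitions with geometrically growing $d$, and on every ergodic component with $h>0$, the mean total variation distance of the rows from the (possibly periodic) equilibrium drops from 1 to 0 at a time $\tau$ with $h\tau\sim\log d$. No hyperbolicity, ergodicity or mixing is assumed. Both laws fail for some unperturbed Anosov maps.

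## 1. Introduction

Markov matrices are the usual way to describe a deterministic system observed with finite resolution. Let $\phi$ preserve the normalized volume $\mu$ of an $n$-dimensional phase space $X$, divided into cells $X_1,\dots,X_d$. The transitions in time $t$ are recorded by
$$
M_{ij}(t)=\frac{\mu(X_i\cap\phi^{-t}X_j)}{\mu(X_i)} .
$$
Horvat [1] studied uniformly distributed Markov matrices with such applications in mind. He found that their entropy and correlation time are tied together by the size $d$, and he pointed out that the corresponding connection for dynamical systems is poorly understood. He also recorded a rule of thumb: a map of entropy $H$ needs a matrix of size $d\sim e^H$.

We address both points for the matrices $M(t)$ themselves. Suppose for the moment that all powers of $\phi$ are ergodic and that its Kolmogorov–Sinai entropy $h$ is positive. Our results then read as follows.

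* For $t=O(\log d)$, the entropy of $M(t)$ is $\min\{ht,\log d\}+o(\log d)$. Thus, for $t$ of order $\log d$, the matrix captures the entropy $ht$ of $\phi^t$ exactly when $d\ge e^{(1-o(1))ht}$.
* Most rows of $M(t)$ are far from equilibrium before the time $\tau=h^{-1}\log d$, and close to it afterwards. The transition takes a time $o(\tau)$.

These statements are proved for regular partitions and for almost every member of an ensemble of $C^q$-small perturbations, $q<\infty$, of an arbitrary conservative $C^2$ diffeomorphism. For the second, $d$ runs through a fixed geometrically growing sequence. The perturbation is drawn once, so the dynamics is deterministic and autonomous. Theorems 1 and 2 give the general form, in which regular and chaotic regions may coexist and Lyapunov exponents may vanish.

Linearization alone cannot give these laws. A cell is stretched to macroscopic length well before time $\tau$, and from then on different folds of its image may fall into the same cell. For a product of two cat maps this happens so often that both laws are false. We show that typically the folds overlap no more than they must.

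Growth of coarse-grained entropy at the rate $h$ was proposed, with numerical evidence, by Latora and Baranger [2]. For the related $L^2$ dissipation time, Fannjiang and Wołowski [3] found the exact asymptotics for linear toral automorphisms. For nonlinear Anosov maps, Fannjiang, Nonnenmacher and Wołowski [4] proved logarithmic upper and lower bounds whose constants do not match. Cutoff at the time $\log d/\text{entropy}$ is known for sparse random Markov matrices with randomly permuted entries or states [5, 6]. Here the matrix comes from a single smooth map, which stays fixed as $d\to\infty$.

Our notion of typicality is a form of prevalence [7]. The use of localized random perturbations to control overlaps follows Tsujii [8], and perturbing at a point isolated from the rest of its orbit is familiar from Kaloshin and Hunt [9]. We also adapt classical arguments of Mañé [10] and Ruelle [11]. The main additional step is Proposition 5. It shows that a random jump can be inserted into the orbits of the fixed map without appreciably changing its Markov matrix.

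## 2. Preliminaries

Let $X$ be a closed Riemannian manifold of dimension $n\ge2$, with normalized volume $\mu$ and distance $|x-y|$. Let $\phi_0$ be a $C^2$ diffeomorphism preserving $\mu$. We write $\|\cdot\|$ for the $L^1$ norm. The constants $C,c>0$ may change from line to line.

**The ensemble.** Fix an integer $q\ge2$ and a small $\eta>0$, and put $\kappa=q+2$. Cover $X$ by finitely many charts in which $\mu$ is Lebesgue measure. Choose smooth divergence free fields $V_v$ on $\mathbb R^n$, linear in $v\in\mathbb R^n$, that are supported in $\{|z|<4\}$ and equal $v$ on $\{|z|\le3\}$. For a coordinate vector $v$ one can use the Hamiltonian field, in a coordinate plane, of a cut-off linear function.

Every sufficiently small number $r=2^{-k}$ is called a *level*. For each level, cover $X$ by coordinate balls $B_a$ of radius $r$ and centre $c_a$. Choose them so that the enlarged balls $4B_a$ lie in their charts and split into a bounded number of families of disjoint balls. To each ball attach the time-one map of the field
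$$
z\mapsto \eta r^\kappa\,V_{\omega_a}\big((z-c_a)/r\big),
$$
where all the $\omega_a$ are independent and uniform in the unit ball. On $2B_a$ this map is the translation by $\eta r^\kappa\omega_a$.

Compose these maps family by family and level by level. Each family is generated by a field of $C^{q+1}$ norm $O(\eta r)$. The compositions therefore converge in $C^q$ to a volume preserving diffeomorphism $\psi_\omega$ within $O(\eta)$ of the identity, and all partial compositions are uniformly bi-Lipschitz. Our system is
$$
\phi=\psi_\omega\circ\phi_0 .
$$
"Almost surely" and $\mathbb E$ refer to $\omega$, while "a.e." refers to $\mu$. We fix a non-random Lipschitz constant $L\ge3$ for $\phi^{\pm1}$. The randomness enters only through the next lemma.

**Lemma 1.** *Fix a level $r$ and the variables of all other levels. The following holds with constants independent of these choices.*

*(a) The point $\phi(z)$ depends only on the $\omega_a$ with $a$ in a set $\mathcal N(z)$, and $\mathcal N(z)\cap\mathcal N(z')=\emptyset$ if $|z-z'|>C_0r$.*

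*(b) The law $Q_r(z,\cdot)$ of $\phi(z)$ has support of diameter at most $Cr$ and density at most $Cr^{-n\kappa}$. Moreover,*
$$\|Q_r(z,\cdot)-Q_r(z',\cdot)\|\le Cr^{-\kappa}|z-z'|.$$

*The kernel $Q_r$ is doubly stochastic. The same statements hold for $\phi^{-1}$, whose kernel is the transpose $Q_r^*$.*

*Proof.* Let $f$ be the part of the composition that precedes level $r$. During this level a point moves by $O(\eta r^\kappa)$. So (a) holds with $\mathcal N(z)$ the set of $a$ for which $4B_a$ is within distance $r$ of $f(z)$, and the support bound follows as well.

Choose $a$ with $f(z)\in B_a$ and fix every variable except $\omega_a$. For $|z'-z|\le\eta r^\kappa$ we have $\phi(z')=f_2(f_1(z')+\eta r^\kappa\omega_a)$, with fixed, uniformly Lipschitz, volume preserving maps $f_1,f_2$. This gives (b), whose last bound is trivial for more distant $z'$. The argument for $\phi^{-1}$ is the same. Finally, averaging the identity $\mu(A\cap\phi^{-1}B)=\mu(\phi A\cap B)$ shows that the two kernels are transposes. ∎

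**Partitions.** A finite measurable partition has *scale* $\epsilon$ if its cells have diameter at most $C\epsilon$ and each ball of radius $\epsilon$ meets at most $C$ cells. It then has $O(\epsilon^{-n})$ cells. Partitions $\mathcal X_d=\{X_1,\dots,X_d\}$ are *regular* if $\mu(X_i)\asymp1/d$ and $\operatorname{diam}X_i=O(d^{-1/n})$. They have scale $d^{-1/n}$. We write $\mathcal P(x)$ for the cell of $\mathcal P$ containing $x$.

**Orbits.** Put $x_u=\phi^u(x)$. Let $h=h(x)$ and $p=p(x)$ be the sum and the number of the positive Lyapunov exponents, counted with multiplicity, and let $X_+=\{h>0\}$. The exponents sum to zero, so $1\le p\le n-1$ on $X_+$. Call $x$ *$(\delta,t)$-simple* if
$$
|x_u-x_v|>e^{-\delta t}\qquad\text{for all }-t\le u<v\le t .
$$
The next two lemmas hold for every conservative $C^2$ diffeomorphism.

**Lemma 2.** *For every $\delta>0$, a.e. $x\in X_+$ is $(\delta,t)$-simple for all large $t$.*

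*Proof.* We use the Ornstein–Weiss theorem [12]: for an ergodic finite-valued process of entropy $H$, the initial block of length $m$ first recurs at time $e^{m(H+o(1))}$, with probability one.

Pesin's formula [13, 10] says that an absolutely continuous invariant probability measure has entropy equal to the mean of $h$. Applied to invariant subsets of $X_+$, it shows that the ergodic component of a.e. $x\in X_+$ has positive entropy. Fix a sequence of partitions with piecewise smooth boundaries and diameters tending to zero. That component then has positive entropy with respect to one of them, say $\mathcal R$.

Let $0<\theta<1$. By the Borel–Cantelli lemma, for a.e. $x$ and large $v$, the points $x_0,\dots,x_v$ are farther than $e^{-\theta v/2}$ from the boundary of $\mathcal R$. If also $|x_v-x_0|<e^{-\theta v}$, the initial $\mathcal R$-block of length $\lfloor\theta v/(2\log L)\rfloor$ recurs at time $v$. This can happen for only finitely many $v$. Hence
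$$
a(x):=\inf_{v\ge1}e^{\theta v}|x_v-x_0|>0\qquad\text{a.e. on }X_+ .
$$
By the ergodic theorem, a.e. orbit in $X_+$ visits some set $\{a\ge a_0\}$, $a_0>0$, with positive frequency in both time directions. Every $u\in[-t,t]$ is therefore within $o(t)$ of a visit. Shifting the pair $u<v$ to that visit gives $|x_u-x_v|\ge L^{-o(t)}a_0e^{-2\theta t}$. Take $\theta<\delta/2$. ∎

For $-t\le u\le v\le t$, the *tube* around $x$ with ends $(u,\epsilon)$ and $(v,\epsilon')$ is the set of $y$ satisfying
$$
|y_u-x_u|\le\epsilon,\qquad |y_v-x_v|\le\epsilon',\qquad |y_w-x_w|\le e^{-\delta t}\quad(u\le w\le v).
$$

**Lemma 3.** *For every $\delta>0$, a.e. $x\in X_+$ and all large $t$, every such tube has volume at most*
$$e^{\delta t}\,\epsilon^{\,n-p}\,(\epsilon')^{p}\,e^{-h(v-u)}.$$

*Proof.* We slice as in [10], using Lyapunov charts [14]. For every small $\theta>0$ there are charts centred at the points $x_w$, of radius $C^{-1}e^{-\theta|w|}$ and bi-Lipschitz constant $Ce^{\theta|w|}$, where $C=C(x,\theta)$. In these charts $\phi$ becomes a map $F_w$ whose derivative is $Ce^{\theta|w|}$-Lipschitz. Also $DF_w(0)$ is block diagonal on $\mathbb R^p\times\mathbb R^{n-p}$. The first block expands every vector by at least $e^{2\theta}$ and has determinant of modulus at least $e^{h-n\theta}$. The second has norm at most $e^\theta$.

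Take $\theta\ll\delta$ and $t$ large. On a chart ball containing the $e^{-\delta t}$-neighbourhood of $x_w$, the derivative differs from $DF_w(0)$ by at most $e^{-\delta t/2}$. Therefore the cone $\{(z',z''):|z''|\le|z'|\}$ is preserved and its first component is expanded. This applies both to tangent vectors and to differences of orbits in the tube.

Slice the tube at time $u$ by the planes $\mathbb R^p\times\{z''\}$. On each slice, the map to the first component at time $v$ is injective, with Jacobian at least $e^{(h-(n+1)\theta)(v-u)}$. Its image has diameter at most $Ce^{\theta t}\epsilon'$. So a slice has $p$-volume at most $e^{O(\theta t)}(\epsilon')^pe^{-h(v-u)}$. The relevant $z''$ lie in a ball of radius $Ce^{\theta t}\epsilon$, and integration over $z''$ proves the bound. ∎

## 3. The entropy of the Markov matrices

The matrix $M(t)$ has the stationary distribution $\pi_i=\mu(X_i)$. Put $\imath_t(x)=-\log M_{ij}(t)$ when $x_0\in X_i$ and $x_t\in X_j$. The entropy of the matrix is
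$$
S(t)=-\sum_{i,j}\pi_iM_{ij}(t)\log M_{ij}(t)=\int\imath_t\,d\mu .
$$

**Theorem 1.** *Almost surely, for every sequence of regular partitions with $d\to\infty$ and every $b>0$,*
$$
\max_{0\le t\le b\log d}\ \int\big|\imath_t-\min\{th,\log d\}\big|\,d\mu=o(\log d).
$$
*In particular, $S(t)=\int\min\{th,\log d\}\,d\mu+o(\log d)$ in this range of $t$.*

The proof requires a bound on the volume of the orbits that meet a given orbit at prescribed times. Take $m\in\{1,2\}$, times $-t\le u_0<\dots<u_m\le t$ and radii $\epsilon_i\in[e^{-t^2},e^{-2\delta t}]$. Set
$$
V(x)=\mu\{y:\ y\text{ is }(\delta,t)\text{-simple and }|y_{u_i}-x_{u_i}|\le\epsilon_i\text{ for all }i\}.
$$

**Proposition 4.** *Fix $\delta>0$. Almost surely, for a.e. $x\in X_+$, all large $t$ and all such times and radii,*
$$
V(x)\le e^{C\delta t}\prod_{i=0}^m\epsilon_i^n\ \prod_{i=1}^m\Big(1+\epsilon_{i-1}^{-p}\,\epsilon_i^{\,p-n}\,e^{-h(u_i-u_{i-1})}\Big), \tag{1}
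$$
*where $C$ depends only on $n$ and $q$.*

*Proof.* Round the radii up to integer powers of $e$. This costs a constant factor and leaves polynomially many choices of times and radii for each $t$. Put $\rho=e^{-\delta t}$ and $\rho'=\rho/(2L)$.

Let $x$ be simple and let $y$ be counted by $V(x)$. Call the gap $(u_{i-1},u_i)$ *broken* if it contains a time $w$ with $|y_w-x_w|>\rho'$. At the first such time, $\rho'<|y_w-x_w|\le\rho/2$. Both orbits are simple, so $y_w$ is farther than $\rho'$ from every $x_v$ and from every other $y_v$, $|v|\le t$.

Fix the set of broken gaps, say $\ell\le2$ of them, and let $V'(x)$ be the volume of the corresponding $y$. These gaps split the times $u_i$ into $\ell+1$ blocks. Let $\Theta_j(x)$ be the volume of the tube whose ends are the first and last pairs $(u_i,\epsilon_i)$ of block $j$. We claim that
$$
\mathbb E\int_{x\text{ simple}}\frac{V'(x)}{\Theta_0(x)\cdots\Theta_\ell(x)}\,d\mu(x)\le\big(Ct\rho^{-n(1+\kappa)}\big)^2. \tag{2}
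$$

For $\ell=0$ the integrand is at most 1. Otherwise choose a level $r$ comparable to a small constant times $\rho'$, and a partition of scale $r$. Fix the first breaking times $w_1<\dots<w_\ell$ and the cells $R_j\ni y_{w_j}$. There are at most $(Ct\rho^{-n})^\ell$ choices. When $\ell=2$, only cells more than $C_0r$ apart occur. Let
$$
D=\{z:\operatorname{dist}(z,R_1\cup\dots\cup R_\ell)>C_0r\}.
$$
All points of the two orbit segments, except the $y_{w_j}$, lie in $D$.

Condition on all variables except those of level $r$ in $\bigcup_j\mathcal N(R_j)$. By Lemma 1, this determines $\phi|_D$ and leaves the maps $\phi|_{R_j}$ independent. Use $x_{u_0}$ as the variable of integration, and fix a value whose orbit stays in $D$ up to time $u_m$. That orbit is now non-random.

Split $[u_0,u_m]$ after each $w_j$. Let $Y_j$ be the set of initial points of the orbit pieces on the $j$-th interval that

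* stay in $D$ before their last time,
* end in $R_{j+1}$, if $j<\ell$, and
* satisfy the tube conditions of block $j$.

The sets $Y_j$ are non-random under the conditioning. Since $\phi$ preserves volume, $\mu(Y_j)\le\Theta_j(x)$ for every value of the remaining variables.

A point $y$ that we count has $y_{u_0}\in Y_0$ and $\phi(y_{w_j})\in Y_j$ for $1\le j\le\ell$. By Lemma 1(b), each of the latter events has probability at most $Cr^{-n\kappa}\mu(Y_j)$, given the preceding ones. The conditional mean volume of these $y$ is thus at most $(Cr^{-n\kappa})^\ell\prod_j\mu(Y_j)$. This proves (2).

By Markov's inequality and the Borel–Cantelli lemma on the space of pairs $(\omega,x)$, we have $V'(x)\le e^{C\delta t}\prod_j\Theta_j(x)$ for all large $t$ for which $x$ is simple, simultaneously for all choices. Now apply Lemmas 2 and 3 and sum over the sets of broken gaps. The resulting terms are exactly those in the expansion of (1), with the summand 1 selected at each broken gap. ∎

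*Proof of Theorem 1.* We first show that the negative part of $\imath_t-\min\{th,\log d\}$ has integral $o(\log d)$. It is at most $\log d$ everywhere and vanishes outside $X_+$. For $t\le\beta\log d$ it is at most $C\beta\log d$. So it suffices to consider $\beta\log d\le t\le b\log d$, for fixed $\beta>0$.

Take a small rational $\delta$ and apply (1) with times $0,t$ and radii $Cd^{-1/n}$. Outside a subset of $X_+$ of measure $o(1)$, the point $x$ is simple and the simple points of its atom $X_i\cap\phi^{-t}X_j$ have volume at most
$$e^{C\delta t}d^{-1}(d^{-1}+e^{-ht}).$$
Consider the atoms in which simple points occupy a proportion less than $e^{-\delta t}$. The simple points in all these atoms have total volume at most $e^{-\delta t}$. Removing them, we obtain $\imath_t\ge\min\{th,\log d\}-C\delta t$ outside a set of measure $o(1)$. Let $\delta\to0$.

It remains to prove
$$
S(t)\le\int\min\{th,\log d\}\,d\mu+o(\log d). \tag{3}
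$$
This holds for every conservative $C^2$ diffeomorphism, by Ruelle's counting argument [11]. Let $W=\{th\le\log d\}$, which is invariant, and let $\nu=\mu(\cdot\,|\,W)$. Conditioning on membership in $W$ gives
$$
S(t)\le\log2+\mu(W^c)\log d+\mu(W)\,H_\nu(\phi^{-t}\mathcal X_d\mid\mathcal X_d).
$$
For fixed $m$, the last entropy is at most $(t/m)H_\nu(\phi^{-m}\mathcal X_d\mid\mathcal X_d)+O(m)$.

Let $\Lambda_m(x)$ be the product of the singular values of $D\phi^m(x)$ that exceed 1. For large $d$, linear approximation shows that the $\phi^m$-image of the cell of $x$ meets at most $C\Lambda_m(x)$ cells, with $C$ independent of $m$. Hence
$$\mu(W)H_\nu(\phi^{-m}\mathcal X_d\mid\mathcal X_d)\le\int_W\log(C\Lambda_m)\,d\mu .$$
By Oseledets' theorem, $m^{-1}\log\Lambda_m\to h$ in $L^1$. This proves (3). ∎

The words "almost surely" cannot be dropped. Take the product of two cat maps with exponents $\chi_1>\chi_2>0$, and cubic cells in $\mathbb T^4$. Then $M(t)$ is a tensor product of two matrices of size $\sqrt d$. Applying (3) to the second factor gives
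$$
S(t)\le\tfrac12\log d+\chi_2t+o(\log d).
$$
Equilibrium therefore takes a time at least $(1-o(1))\log d/(2\chi_2)$, which exceeds $\log d/(\chi_1+\chi_2)$.

## 4. The correlation decay induced by the Markov matrices

An entropy of $(1-o(1))\log d$ still allows a row to be concentrated on a vanishing fraction of the cells. We now show that equilibrium is in fact reached as soon as the entropy saturates. For a set $A$ of positive volume, define
$$
\Delta_A(t)=\sum_i\mu(X_i\,|\,A)\ \frac12\sum_j\big|M_{ij}(t)-\mu(X_j\,|\,\phi^tA)\big| .
$$
For $A=X$, this is the total variation distance between the joint law of the initial and final cells and the product of their laws.

**Theorem 2.** *Fix a sequence of regular partitions whose sizes $d$ grow at least geometrically. Almost surely, $X_+$ is, up to a null set, an at most countable disjoint union of sets $A$ of positive volume with the following properties. They are permuted by $\phi$ in finite cycles, and each cycle is an ergodic component. If $h_A$ is the value of $h$ on $A$ and*
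$$
\tau_A=\frac{\log d}{h_A},
$$
*then for every $\alpha\in(0,1)$, as $d\to\infty$,*
$$
\min_{0\le t\le(1-\alpha)\tau_A}\Delta_A(t)\to1,\qquad\sup_{t\ge(1+\alpha)\tau_A}\Delta_A(t)\to0 .
$$

When no exponent vanishes, the sets $A$ are those of Pesin's spectral decomposition [13]. For example, if $\phi_0$ is Anosov, $X$ is connected and $\eta$ is small, the only such set is $X$. Since we allow zero exponents, we construct the sets in the course of the proof.

Operators below act on densities. We put $Uf=f\circ\phi^{-1}$, and use $Q_r$ also for the operator with that kernel. The letters $P,P',P_k$ denote averaging over the cells of $\mathcal P,\mathcal P',\mathcal P_k$. The first variable of a kernel is the initial point. As the scales tend to zero, $P\to1$, $Q_r\to U$ and $Q_r^*\to U^{-1}$ strongly in $L^1$.

### Inserting a random jump

A *cut* of length $t$ consists of times $-t\le u<s<v\le t$, partitions $\mathcal P,\mathcal P'$ of scales $\epsilon,\epsilon'$, a level $r$, a finite partition $\mathcal F$, and a direction. Start with an orbit distributed according to $\mu$.

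* A *forward* cut keeps the orbit up to time $s$, draws $x_{s+1}$ from $Q_r(x_s,\cdot)$, and continues with $\phi$. We put $I=(\mathcal P(x_u),\mathcal F(x_0))$ and $J=\mathcal P'(x_v)$.
* A *backward* cut keeps the orbit from time $s$ on, draws $x_{s-1}$ from $Q_r^*(x_s,\cdot)$, and continues with $\phi^{-1}$. We put $I=(\mathcal P'(x_v),\mathcal F(x_0))$ and $J=\mathcal P(x_u)$.

The partition $\mathcal F$ is trivial unless stated otherwise. If it is not trivial, time 0 must lie in the part that is kept. For fixed $\phi$, let $Z$ and $\widetilde Z$ be the laws of $(I,J)$ before and after the cut.

**Proposition 5.** *Fix $\gamma>0$ and a non-random family of cuts, with polynomially many of each length $t$, such that for large $t$*
$$e^{-O(t)}\le\epsilon,\epsilon',r\le e^{-\gamma t},\qquad|\mathcal F|\le e^{\gamma t/2}.$$
*Almost surely one can attach a set $G\subset X$ to each cut so that the following holds.*

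*(i) For all cuts of large length $t$,*
$$
\sum_j|Z(i,j)-\widetilde Z(i,j)|\le2\mu(\{I=i\}\setminus G)+\operatorname{err}(i),\qquad\sum_i\operatorname{err}(i)\le e^{-\gamma t/6},
$$
*where $\operatorname{err}(i)\ge0$.*

*(ii) For a.e. $x\in X_+$ and all $t\ge t(x)$, if the cut satisfies*
$$
\epsilon^{-p}e^{-h(s-u)}\le e^{-\gamma t}\quad\text{and}\quad(\epsilon')^{p-n}e^{-h(v-s)}\le e^{-\gamma t} \tag{4}
$$
*at $x$, then $G$ contains every $x'$ with $\max_{|w|\le t}|x'_w-x_w|\le\min\{\epsilon,\epsilon',r\}$.*

*Proof.* Take $\delta$ small compared with $\gamma$. Put $\rho=e^{-\delta t}$ and $\lambda=e^{-\gamma t}(\epsilon\epsilon')^n$, and fix a partition $\mathcal R$ of scale $r$. Classify the $(\delta,t)$-simple points by the triple
$$\big(\mathcal P(x_u),\,\mathcal R(x_s),\,\mathcal P'(x_v)\big).$$
Let $G$ be the union of the classes of volume at most $\lambda$.

To prove (ii), note that $x$ is $(\delta/2,t)$-simple for large $t$, so $x'$ is $(\delta,t)$-simple. Points in the class of $x'$ pass within $C\epsilon,Cr,C\epsilon'$ of the orbit of $x$ at times $u,s,v$. By (1), this class has volume at most
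$$
Ce^{C\delta t}(\epsilon\epsilon')^n\big(r^{n-p}+\epsilon^{-p}e^{-h(s-u)}\big)\big(r^p+(\epsilon')^{p-n}e^{-h(v-s)}\big).
$$
By (4) and $1\le p\le n-1$, this is at most $\lambda$.

We prove (i) for a forward cut. The backward case is the same argument for $\phi^{-1}$. Group the cells of $\mathcal R$ into $O(\rho^{-n})$ sets $B$ of diameter at most $\rho/2$. For one such $B$, put $D=\{z:\operatorname{dist}(z,B)>C_0r\}$. Let $\mathbb E_B$ integrate only the level-$r$ variables in $\mathcal N(B)$. The map $\phi|_D$ does not depend on these variables. Neither, therefore, do the sets
$$
\begin{aligned}
D_i^-&=\{x_s\in B:\ x_{-t},\dots,x_{s-1}\in D,\ I=i\},\\
D_j^+&=\{x_{s+1}:\ x_{s+1},\dots,x_t\in D,\ J=j\}.
\end{aligned}
$$
For a cell $R\subset B$, define
$$
\xi_{ijR}=\mu(D_i^-\cap R\cap\phi^{-1}D_j^+),\qquad\zeta_{ijR}=\min\{\xi_{ijR},\lambda\},
$$
$$
\Xi_{ijB}=\Big|\sum_{R\subset B}(\zeta_{ijR}-\mathbb E_B\zeta_{ijR})\Big| .
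$$
Under $\mathbb E_B$, Lemma 1(a) shows that $\zeta_{ijR}$ is independent of $\zeta_{ijR'}$ for all but $O(1)$ cells $R'$. Hence $\mathbb E\,\Xi_{ijB}^2\le C\lambda\,\mathbb E\sum_{R\subset B}\xi_{ijR}$.

Put $\operatorname{err}(i)=2\sum_{j,B}\Xi_{ijB}$. The sum of all the $\xi_{ijR}$ is at most 1, and there are at most $C|\mathcal F|(\epsilon\epsilon'\rho)^{-n}$ triples $(i,j,B)$. The Cauchy–Schwarz inequality gives
$$
\mathbb E\sum_i\operatorname{err}(i)\le C\big(\lambda|\mathcal F|(\epsilon\epsilon'\rho)^{-n}\big)^{1/2}\le e^{-\gamma t/5}.
$$
The stated bound on $\sum_i\operatorname{err}(i)$ follows by the Borel–Cantelli lemma.

A simple orbit with $x_s\in B$ lies in $D$ at all other times in $[-t,t]$. By the definition of $G$, it follows that
$$\mu(G\cap\{I=i,\ x_s\in R,\ J=j\})\le\zeta_{ijR}.$$
On the other hand,
$$
\sum_B\sum_{R\subset B}\mathbb E_B\zeta_{ijR}\le\sum_B\int_{D_i^-}Q_r(z,D_j^+)\,d\mu(z)\le\widetilde Z(i,j).
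$$
Together these give
$$Z(i,j)-\widetilde Z(i,j)\le\mu(\{I=i,J=j\}\setminus G)+\sum_B\Xi_{ijB}.$$
The two laws have the same $I$-marginal, so $\sum_j|Z-\widetilde Z|=2\sum_j(Z-\widetilde Z)_+$. This proves (i). ∎

We record a consequence for trivial $\mathcal F$. Suppose (4) holds on a fixed invariant set $W\subset X_+$. Then $\mu(W\setminus G)\to0$ by (ii). Multiply (i) by the proportion of $W$ in the cell $i$, sum over $i$, and use $P1_W,P'1_W\to1_W$. For forward and backward cuts respectively, this gives the following convergence of kernels:
$$
P'U^{v-u}P-P'U^{v-s-1}Q_rU^{s-u}P\to0\quad\text{in }L^1(W\times X), \tag{5}
$$
$$
P'U^{v-u}P-P'U^{v-s}Q_rU^{s-u-1}P\to0\quad\text{in }L^1(X\times W). \tag{6}
$$

### Iteration over scales

We next prove relaxation along a sequence of coarser scales, at a time that is not sharp. Fix a rational $h_0>0$ and let $Y=\{h>h_0\}$. For a large integer $N\ge12$, put
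$$
t_k=N^k,\qquad\epsilon_k=e^{-h_0t_k/(2n)} .
$$
Choose partitions $\mathcal P_k$ of scale $\epsilon_k$ and levels $r_k$ with $r_k^\kappa\asymp\epsilon_k^{1/2}$. Write $Q_k=Q_{r_k}$. By Lemma 1(b), moving a point within its $\mathcal P_k$-cell changes its $Q_k$-law and its $Q_k^*$-law by $O(\epsilon_k^{1/2})$.

Choose also increasing partitions $\mathcal F_k$, of diameter at most $L^{-t_k}\epsilon_k$, with $\log|\mathcal F_k|\le C_1t_k$. Taking successive joins achieves this with $C_1$ independent of $N$.

We use the following cuts of length $t_{k+1}$ and level $r_k$.

| direction | $(u,s,v)$ | $\mathcal P,\ \mathcal P'$ | $\mathcal F$ |
|---|---|---|---|
| backward | $(-t_{k+1},-t_k,t_{k+1})$ | $\mathcal P_{k+1},\ \mathcal P_{k+1}$ | $\mathcal F_{k-1}$ |
| forward | $(-t_k,t_k,t_{k+1})$ | $\mathcal P_k,\ \mathcal P_{k+1}$ | $\mathcal F_{k-1}$ |
| forward | $(0,s,t_{k+1})$, $2t_k\le s\le3t_k$ | $\mathcal P_k,\ \mathcal P_{k+1}$ | trivial |

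Proposition 5 applies with $\gamma=h_0/(5n\kappa N)$, once $N$ is so large that $C_1/N^2\le\gamma/2$. Condition (4) holds on $Y$ because
$$\epsilon_k^{-n}e^{-2h_0t_k}\le e^{-h_0t_k},\qquad\epsilon_{k+1}^{-n}e^{-3h_0t_{k+1}/4}=e^{-h_0t_{k+1}/4}.$$

For $g\ge0$, let $\Phi_k(g)$ be the density on $X\times X$ obtained by pushing $g\mu$ forward under $x\mapsto(x_{-t_k},x_{t_k})$ and averaging over the cells of $\mathcal P_k\times\mathcal P_k$. Define the doubly stochastic operators
$$
T_k^+=P_{k+1}U^{t_{k+1}-t_k-1}Q_kP_k,\qquad T_k^-=P_{k+1}U^{-(t_{k+1}-t_k-1)}Q_k^*P_k,
$$
and put $T^\pm_{k,l}=T^\pm_{l-1}\cdots T_k^\pm$ and $\mathcal T_{k,l}=T_{k,l}^-\otimes T_{k,l}^+$. Let $\chi_{k,l}\le2$ be the function whose value on a cell $F\in\mathcal F_{k-1}$ is
$$\|\Phi_l(1_F)-\mathcal T_{k,l}\Phi_k(1_F)\|/\mu(F).$$
By linearity, for $g\ge0$,
$$
\|\Phi_l(g)-\mathcal T_{k,l}\Phi_k(g)\|\le\int g\chi_{k,l}\,d\mu+2\|g-\mu(g\,|\,\mathcal F_{k-1})\| . \tag{7}
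$$

**Lemma 6.** *Almost surely, $\sup_{l\ge k}\int_Y\chi_{k,l}\,d\mu\to0$ as $k\to\infty$.*

*Proof.* By Proposition 5(ii), for a.e. $x\in Y$ and all $k\ge k(x)$, the whole cell $\mathcal F_{k+1}(x)$ lies in the sets $G$ of the first two cuts in the table. Given $\beta>0$, choose a compact $K\subset Y$ with $\mu(Y\setminus K)<\beta$ on which $k(x)$ is bounded. Let $K_k$ be the union of the cells of $\mathcal F_k$ that meet $K$. These sets decrease to $K$. Put $a_{k,l}=\int_{K_{k-1}}\chi_{k,l}\,d\mu$.

Apply the first cut, and before the jump replace $x_{-t_k}$ by a uniform point of its $\mathcal P_k$-cell. This expresses the law at times $(-t_{k+1},t_{k+1})$ as $T_k^-$ applied to the law at times $(-t_k,t_{k+1})$. In the same way, the second cut expresses the latter as $T_k^+$ applied to the law at times $(-t_k,t_k)$. Both steps retain the label $\mathcal F_{k-1}(x_0)$. So for large $k$, Proposition 5(i) gives
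$$
a_{k,k+1}\le4\mu(K_{k-1}\setminus K_{k+1})+e^{-ct_k}.
$$
The operators are $L^1$ contractions and the partitions are nested. Hence
$$
a_{k,l}\le a_{k,k+1}+a_{k+1,l}+2\mu(K_{k-1}\setminus K_k).
$$
The measures telescope, giving $a_{k,l}\le10\mu(K_{k-1}\setminus K)+\sum_{j\ge k}e^{-ct_j}$. This tends to zero uniformly in $l$. Finally, $\int_Y\chi_{k,l}\,d\mu\le a_{k,l}+2\beta$. ∎

**Lemma 7.** *Almost surely, $Y$ is an at most countable union of ergodic components of positive volume. Each is a finite cycle of sets $A$ whose indicators span its eigenfunctions. Let $\Pi$ average over these sets and vanish outside $Y$. Then*
$$
P_lU^{2t_l}1_YP_l-U^{2t_l}\Pi\to0\quad\text{as kernels in }L^1(X\times X). \tag{8}
$$

*Proof.* *Step 1: the sets $A$.* The first operator in (8) has kernel $\Phi_l(1_Y)$. Given $\beta>0$, (7) and Lemma 6 provide a $k$ such that this kernel is within $\beta$ of $\mathcal T_{k,l}\Phi_k(1_Y)$ for all $l\ge k$. Since $\mathcal T_{k,l}$ is doubly stochastic, the latter kernel is bounded by a constant $C_\beta$ independent of $l$. Its Hilbert–Schmidt norm is therefore at most $C_\beta$.

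Consequently, if $|f_1|,\dots,|f_m|\le1_Y$ and their Gram matrix has operator norm $\Gamma$, then
$$
\limsup_{l\to\infty}\frac1m\sum_{i=1}^m\|P_lU^{2t_l}f_i\|\le\beta+C_\beta\sqrt{\Gamma/m}. \tag{9}
$$
For an eigenfunction $f_i$ of $U$, the corresponding norm tends to $\|f_i\|$. So no set $Y'\subset Y$ of positive volume carries infinitely many orthogonal eigenfunctions of modulus $1_{Y'}$.

This excludes a non-atomic part of the invariant $\sigma$-algebra in $Y$, since such a part would carry Rademacher functions. It also shows that each ergodic component has a finite group of eigenvalues. That group is cyclic, and the level sets of a generating eigenfunction are the sets $A$.

*Step 2: a fixed initial density.* Let $|f|\le1_Y$ and $\Pi f=0$. Then $f$ is orthogonal to all eigenfunctions, so its spectral measure has no atoms. By Wiener's lemma, the functions $f_i=U^if$ have $\Gamma/m\to0$. By (9) there are therefore times $s_k\in[2t_k,3t_k]$ with $\|P_kU^{s_k}f\|\to0$.

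Apply (5) to the third cut in the table, with $s=s_k$. Since $P_kf\to f$ and $Q_k(1-P_k)\to0$ in operator norm on $L^1$,
$$
\|P_{k+1}U^{t_{k+1}}f\|\le\|Q_kU^{s_k}f\|+o(1)\le\|P_kU^{s_k}f\|+o(1)\to0 .
$$
Each indicator $1_A$ has a finite $U$-orbit. Splitting a bounded $g\ge0$ into $\Pi g$, $g1_Y-\Pi g$ and $g1_{Y^c}$, we conclude that
$$
\limsup_{l\to\infty}\|(1-\Pi)P_lU^{t_l}g\|\le2\int_{Y^c}g\,d\mu . \tag{10}
$$

*Step 3: both ends.* For $B\in\mathcal P_k$, set
$$g_B=\mu(Y\,|\,B)\,U^{-t_k-1}Q_k1_B .$$
Then $\mu(Y\,|\,B)\,T_k^+1_B$ is the second marginal of $\Phi_{k+1}(g_B)$. Since $Y$ is invariant, $\sum_Bg_B\to1_Y$ in $L^1$ as $k\to\infty$.

Across a cell of $\mathcal F_k$, the point $x_{t_k+1}$ varies by at most $L\epsilon_k$. Lemma 1(b) for $\phi^{-1}$ thus gives
$$\sum_B\|g_B-\mu(g_B\,|\,\mathcal F_k)\|\le C\epsilon_k^{1/2}.$$
Apply (7) and Lemma 6 with $k+1$ in place of $k$, and take second marginals. This yields
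$$
\sup_{l>k}\sum_B\big\|\mu(Y\,|\,B)\,T_{k,l}^+1_B-P_lU^{t_l}g_B\big\|\to0\qquad(k\to\infty).
$$
Together with (10), it follows that
$$
\lim_{k\to\infty}\limsup_{l\to\infty}\sum_B\mu(Y\,|\,B)\,\|(1-\Pi)T_{k,l}^+1_B\|=0 .
$$

Now $\Phi_k(1_Y)=\sum_Bf_B\otimes1_B$, with $f_B\ge0$ and $\|f_B\|=\mu(Y\,|\,B)$. So the last sum bounds the norm of $(1\otimes(1-\Pi))\mathcal T_{k,l}\Phi_k(1_Y)$. Using (7) and Lemma 6 once more,
$$\|\Phi_l(1_Y)-(1\otimes\Pi)\Phi_l(1_Y)\|\to0 .$$
Finally, $(1\otimes\Pi)\Phi_l(1_Y)$ differs from the kernel of $U^{2t_l}\Pi$ by at most $2\sum_A\|P_l1_A-1_A\|$. This tends to zero by dominated convergence. ∎

### The sharp time

*Proof of Theorem 2.* The sets in Lemma 7 do not depend on the choice of $h_0$, and as $h_0\to0$ they exhaust $X_+$. Fix one of them, $A$. Let $W$ be its cycle, and let $h,p$ be the constant values on $W$. Write $\bar P$ for averaging over the cells of $\mathcal X_d$.

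*Before $\tau_A$.* Let $t\le(1-\alpha)\tau_A$ and $H_i=\{j:M_{ij}(t)\ge d^{-1+\alpha/2}\}$. Since $|H_i|\le d^{1-\alpha/2}$, these cells have $\mu(\cdot\,|\,\phi^tA)$-measure $O(d^{-\alpha/2})$. On the other hand, Theorem 1 gives, uniformly in $t$,
$$
\sum_i\mu(X_i\cap A)\sum_{j\notin H_i}M_{ij}(t)=\int_{\{\imath_t>(1-\alpha/2)\log d\}}\bar P1_A\,d\mu\to0 .
$$
Thus $\Delta_A(t)\to1$.

*After $\tau_A$.* Choose a rational $h_0$ with $h/(1+\alpha)<h_0<h$, and use the objects constructed above for this $h_0$. Then $W\subset Y$. It suffices to prove $\Delta_A(t)\to0$ along every sequence with $d\to\infty$ and $\log d\le h_0t$.

Put $\epsilon=e^{-h_0t/n}\le d^{-1/n}$. Let $\mathcal P$ be the join of $\mathcal X_d$ with a fixed partition of scale $\epsilon$. It also has scale $\epsilon$. Take a rational $\theta>0$ with $\theta h<(h-h_0)/(2n)$. Let $k$ be maximal with $2t_k\le\theta t$, so that $t_k\asymp t$, and set
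$$
s_1=\lfloor pt/n\rfloor,\qquad s_2=s_1+2t_k<t .
$$
We make two cuts of length $t$ and level $r_k$:

* a forward cut with times $(0,s_2,t)$ and partitions $\mathcal P,\mathcal P$;
* a backward cut with times $(0,s_1,s_2)$ and partitions $\mathcal P,\mathcal P_k$.

Both satisfy (4) on $W$ for some rational $\gamma>0$, because
$$
\epsilon^{-p}e^{-hs_1}\le Ce^{-(h-h_0)t/n},\qquad\epsilon^{p-n}e^{-h(t-s_2)}\le e^{-(h-h_0)t/(2n)},
$$
$$
\epsilon_k^{\,p-n}e^{-2ht_k}\le e^{-h_0t_k}.
$$
For each of the countably many choices of $(h_0,\theta,p,\gamma)$, these cuts form a non-random family. It has $O(t)$ members of length $t$, since $d$ grows geometrically. Thus (5) and (6) apply almost surely to all of them.

Write $R\simeq R'$ if the difference of the kernels tends to zero in $L^1(W\times W)$. All operators below are positive contractions of $L^1$ and $L^\infty$. They and their adjoints send $1_W$ to $1_W+o(1)$ in $L^1$, so they carry vanishing mass between $W$ and its complement. It follows that $\simeq$ is preserved under multiplication by them on either side.

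Use (5), then (6), then $Q_k\simeq Q_kP_k\simeq P_kQ_k$, and finally (8):
$$
\begin{aligned}
PU^tP&\simeq PU^{t-s_2-1}Q_k\,\big(P_kU^{2t_k}P_k\big)\,Q_kU^{s_1-1}P\\
&\simeq PU^{t-s_2-1}Q_k\,\big(U^{2t_k}\Pi\big)\,Q_kU^{s_1-1}P .
\end{aligned}
$$
The factor $1_Y$ in (8) can be dropped here because $W\subset Y$.

On $W\times W$, the kernel of $\Pi$ is the finite sum $\sum_{A'\subset W}1_{A'}\otimes1_{A'}/\mu(A')$. On these finitely many indicators, $P$, $Q_k$ and $Q_k^*$ act as $1$, $U$ and $U^{-1}$, up to errors tending to zero. Therefore $PU^tP\simeq U^t\Pi$.

Since $\mathcal P$ refines $\mathcal X_d$ and $\bar P1_{A'}\to1_{A'}$, we obtain $\bar PU^t\bar P\simeq\bar PU^t\Pi$. Both kernels have vanishing mass on $W\times W^c$, and their distance in $L^1(A\times X)$ is exactly $2\mu(A)\Delta_A(t)$. Hence $\Delta_A(t)\to0$. ∎

## 5. Conclusions

For almost every system in the ensemble, the sum $h$ of the positive Lyapunov exponents governs the Markov matrices $M(t)$ on the logarithmic time scale. A typical transition has probability $\max\{e^{-ht},1/d\}$, up to a factor $d^{o(1)}$. This makes precise the rule of thumb in [1] and the linear entropy growth observed in [2]. On each chaotic component the initial cell is forgotten abruptly, apart from a possible periodic phase, at a time $\tau$ with $h\tau\sim\log d$. The individual exponents do not enter, although they do for products of cat maps.

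The results concern the average row of $M(t)$, and they come with no rate of convergence. They do not describe the powers $M(1)^t$ or the second eigenvalue of $M(1)$. The smoothness $q$ is arbitrary but finite, because the proof needs perturbations whose amplitude is a power of their spatial scale.
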